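# FORECASTING FROM THE INFINITE PAST: MINIMAX RATES WITHOUT NEAR EPOCH DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Li, Lu and Linton (2012, *Econometric Theory* 28, 935–958) proposed to forecast a near epoch dependent series by averaging one-dimensional regressions on a growing number of lags. We ask how well a sample of length $T$ can compete with every additive predictor that sees the whole infinite past. The series is only assumed to be stationary, with a bounded covariate and a bounded conditional second moment. The component at lag $j$ has Sobolev smoothness $s>1/2$ and norm at most $L_j$, where $L_j$ is nonincreasing. If $\sum L_j=\infty$, the forecast zero is minimax. If $\sum L_j<\infty$, the minimax excess mean squared error is $o(\sqrt{\log T/T})$, however slowly the sum converges. We give explicit upper and lower bounds, which match for polynomial and geometric weights among others. The one-dimensional rate $T^{-2s/(2s+1)}$ is attainable if and only if $\sum L_j^{2/(2s+1)}<\infty$. For polynomial weights the exponent is unchanged when interactions of all orders with weighted mixed smoothness are allowed. A single forecast attains all the upper bounds.

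## 1. INTRODUCTION

The best forecast of a time series is its conditional mean given the infinite past. Linton and Sancetta (2009) estimated this quantity consistently but without a rate, and Hong and Linton (2020) obtained logarithmic rates for a kernel estimator. Li, Lu and Linton (2012, Sect. 4) asked which predictor of lower dimension should be used in its place. They suggested a weighted average of the regressions on single lags. They justified it by a uniform convergence theorem that requires near epoch dependence (NED), bounded joint densities and a restriction on the number of lags. This leaves open whether all lags can be used at the one-dimensional rate, what the best rate is when they cannot, and how much weak dependence is needed.

Marginal averaging was developed further by Li, Linton and Lu (2015) and Chen, Li, Linton and Lu (2018). Additive autoregressions of finite order were studied by Baraud, Comte and Viennet (2001), Wang and Yang (2007), and Alquier and Wintenberger (2012). Linear autoregressions of infinite order were studied by Goldenshluger and Zeevi (2001). All of these papers impose weak dependence. For independent data, the relevant rates go back to Stone (1985); see also Yuan and Zhou (2016) and, for infinitely many covariates, Okumoto and Suzuki (2022).

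Two recent papers are closer to ours. Han, Jiang and Wu (2024) bound the Kullback–Leibler prediction risk in correctly specified models with infinite memory. Aggarwal (2026) finds the minimax regret for logistic prediction from a linear filter with decaying coefficients, when the history before the sample is empty.

For a stationary series that history is not empty, and it is never observed. We let the benchmark use it. Let $\{(Y_t,X_t)\}$ be stationary, with natural filtration $\{\mathcal F_t\}$. Autoregression is the case $Y_t=X_t$. A forecast $\hat Y$ of $Y_0$ is a measurable function of $(Y_t,X_t)$, $-T\le t\le-1$.

**DEFINITION 1.** *The excess risk of $\hat Y$ over a predictor $G$ is*
$$\mathcal E(\hat Y,G)=\mathbb E(Y_0-\hat Y)^2-\mathbb E\{Y_0-G(X_{-1},X_{-2},\ldots)\}^2 .$$
*The minimax excess risk of a class $\mathcal G$ is $R_T(\mathcal G)=\inf_{\hat Y}\sup\mathcal E(\hat Y,G)$. The supremum is over $G\in\mathcal G$ and over all processes satisfying condition A1 below.*

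Condition A1 involves no mixing, NED, ergodicity or densities. For additive classes we find a gap: $R_T$ either equals one for every $T$, or is of smaller order than $\sqrt{\log T/T}$. This gap cannot be obtained by truncating the number of lags, because the error from discarding the unobserved lags may tend to zero arbitrarily slowly (Remark 2.3).

Our proof estimates the effect of the unobserved lags instead. Over the sample period, that effect is a sum of convolutions of pairs of unknown sequences. It is therefore a trigonometric sum whose coefficients have small $\ell_1$ norm, and such a sum can be learned from the responses. A lower bound with hidden frequencies shows that the resulting factor $\sqrt{\log T}$ is unavoidable. To our knowledge these two arguments are new.

The remaining tools are known.

- The Fourier bound for a convolution is classical, and is used for adaptive filtering by Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015).
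- Averaging a sequential rule over window lengths, to avoid mixing conditions, is taken from Han, Jana and Wu (2023).
- Our exponential weights follow Catoni (2004) and Audibert (2009).
- Gaussian and sparse priors are analysed as in Kakade and Ng (2004), Rigollet and Tsybakov (2011), and Gerchinovitz (2013).

Section 2 states the minimax rates. Section 3 constructs the forecast and gives a general oracle inequality. Section 4 returns to marginal averaging and to the conditional mean given the infinite past. Appendix A contains the lemmas and Appendix B the main proofs.

## 2. MINIMAX RATES FOR ADDITIVE AND NONLINEAR PREDICTORS

Let $\phi_0=1$, $\phi_{2k-1}(x)=\sin(\pi kx/2)$ and $\phi_{2k}(x)=\cos(\pi kx/2)$. Let $u$ be a nonempty finite set of lags and $f$ a function of $x_u=(x_j)_{j\in u}\in[-1,1]^u$. Define
$$\|f\|_s^2=\min\Big\{\sum_\nu c_\nu^2\prod_{j\in u}\nu_j^{2s}:\ f=\sum_{\nu\in\{1,2,\ldots\}^u}c_\nu\prod_{j\in u}\phi_{\nu_j}(x_j)\Big\}. \tag{2.1}$$
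In one variable this is equivalent to the usual Sobolev norm on $[-1,1]$. No boundary condition is imposed, since the period is 4. In several variables it is a norm of mixed smoothness.

We consider the additive class and, for $\lambda\ge0$, a class with interactions of all orders:
$$\mathcal A=\Big\{\sum_{j\ge1}f_j(x_j):\|f_j\|_s\le L_j\Big\},\qquad 
\mathcal N_\lambda=\Big\{\sum_uf_u(x_u):\|f_u\|_s\le(|u|!)^\lambda\prod_{j\in u}L_j\Big\}. \tag{2.2}$$
Only series with $\sum_u\|f_u\|_\infty<\infty$ are admitted. Note that $\mathcal A\subset\mathcal N_\lambda$. The weights in $\mathcal N_\lambda$ come from high-dimensional integration (Sloan and Woźniakowski, 1998; Kuo, Schwab and Sloan, 2012).

We use two conditions.

**A1.** $\{(Y_t,X_t)\}$ is strictly stationary, $X_t\in[-1,1]$, and $\mathbb E(Y_t^2\mid\mathcal F_{t-1})\le1$ a.s.

**A2.** $s>1/2$, $L_1>0$ and $L_1\ge L_2\ge\cdots\ge0$.

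**Remark 2.1.** After rescaling, A1 holds for every bounded stationary series. An unbounded covariate may be mapped into $[-1,1]$, and smoothness is then measured on the new scale. Heavy-tailed errors are allowed, but unbounded conditional means and variances are not.

Put $q=2/(2s+1)<1$, $\psi(x)=\min(x^q,x)$ and $\Lambda(m)=\sum_{j>m}L_j$. Define
$$r_T(m)=\frac1T\sum_{j\ge1}\psi(\sqrt T L_j)+\Big(\frac{\log T}T\Big)^{1/2}\Lambda(m). \tag{2.3}$$
Throughout, $c$ and $C$ denote positive constants that may depend on the class, but not on $T$ or the process. The forecast $\hat Y^*$ is defined in Section 3 and does not depend on $s$, $\{L_j\}$ or $\lambda$.

**THEOREM 2.1.** *Suppose that A2 holds.*

*(a) If $\sum_jL_j=\infty$, then $R_T(\mathcal A)=1$ for every $T$.*

*(b) If $\sum_jL_j<\infty$, then for all large $T$,*
$$c\,r_T(6T)\le R_T(\mathcal A)\le C\,r_T(T/5), \tag{2.4}$$
*and $\hat Y^*$ attains the upper bound. In particular, $R_T(\mathcal A)=o(\sqrt{\log T/T})$.*

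*(c) $R_T(\mathcal A)=O(T^{-2s/(2s+1)})$ if and only if $\sum_jL_j^{2/(2s+1)}<\infty$.*

*The lower bounds remain valid when attention is restricted to autoregressions $Y_t=X_t$.*

**Remark 2.2.** The two rates in (2.4) differ only in where the tail sum starts. Evaluating them gives the following exact orders.

| $L_j$ | Order of $R_T(\mathcal A)$ |
|---|---|
| geometric, or $j^{-\gamma}$ with $\gamma>s+1/2$ | $T^{-2s/(2s+1)}$ |
| $j^{-s-1/2}$ | $T^{-2s/(2s+1)}\log T$ |
| $j^{-\gamma}$ with $1<\gamma<s+1/2$ | $T^{-1+1/(2\gamma)}$ |
| $j^{-1}\{\log(j+1)\}^{-\gamma}$ with $\gamma>1$ | $T^{-1/2}(\log T)^{3/2-\gamma}$ |
| $j^{-\gamma}$ with $0\le\gamma\le1$ | $1$ |

In the fourth row the unobserved lags determine the rate. Since $\Lambda(m)$ can vanish arbitrarily slowly, the bound $o(\sqrt{\log T/T})$ cannot be improved in general.

The lower bounds for part (a) and for the first term of (2.3) use processes whose conditional mean belongs to $\mathcal A$. For the second term we use processes whose conditional mean need not belong to $\mathcal A$.

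**Remark 2.3.** Truncation at lag $T$ can cost much more than (2.4). Let $S_0,\ldots,S_3$ be independent fair signs, and let $U$ be independent of them and uniform on $\{0,\ldots,4T-1\}$. For summable $L_j$ and small $c$, put
$$X_t=S_{\lfloor (t+U)/T\rfloor\bmod4},\qquad Y_t=c\sum_{j:\ 2T\le (j\bmod 4T)<3T}L_jX_{t-j}.$$
A member of $\mathcal A$ predicts $Y_0$ exactly. Given $U$, however, $Y_0$ is a combination of two signs that do not occur in $X_{-T},\ldots,X_{-1}$, with total weight at least $c\Lambda(3T)/4$. Every function of these $T$ covariates therefore has excess risk at least $c^2\Lambda(3T)^2/32$.

We next drop additivity.

**THEOREM 2.2.** *Suppose that A2 holds, and that $\sum_jL_j^p<\infty$ for some $p\in(q,1]$ with $\lambda p<1$. Then, for all large $T$, every process satisfying A1 and every $G\in\mathcal N_\lambda$,*
$$\mathcal E(\hat Y^*,G)\le C\Big(\frac{\log T}T\Big)^{1-p/2}. \tag{2.5}$$
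*In particular, if $L_j\asymp j^{-\gamma}$ with $\gamma>1$, and $\lambda\le1$, then*
$$R_T(\mathcal N_\lambda)=T^{-\min\{2s/(2s+1),\ 1-1/(2\gamma)\}+o(1)}. \tag{2.6}$$

**Remark 2.4.** Taking $p=1$ shows that the gap also holds for $\mathcal N_\lambda$ with $\lambda<1$. The minimax excess risk is one if $\sum L_j=\infty$, and is $O(\sqrt{\log T/T})$ otherwise.

The class contains predictors with interactions of every order. One example is $\exp\{\sum_jf_j(x_j)\}-1=\sum_u\prod_{j\in u}(e^{f_j(x_j)}-1)$ with $\sum_j f_j\in\mathcal A$. The one-dimensional Sobolev space is an algebra, so this predictor belongs to $\mathcal N_0$ once $\{L_j\}$ is multiplied by a constant.

## 3. GENERAL RESULTS

Let $n=\lfloor T/2\rfloor\ge3$ and $\delta_n=(\log n/n)^{1/2}$. For a finitely supported sequence $\nu=(\nu_1,\nu_2,\ldots)$ of nonnegative integers, put
$$\Phi_\nu(t)=\prod_{j\ge1}\phi_{\nu_j}(X_{t-j}),\qquad \kappa(\nu)=\prod_{j:\nu_j>0}(2+\log\nu_j).$$
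Let $V_n$ be the set of $\nu$ supported in $\{1,\ldots,n\}$, including $\nu=0$. Let $\chi_1\equiv1,\chi_2,\ldots,\chi_{4n}$ list the functions $\cos(\pi mt/n)$ and $\sin(\pi mt/n)$, $0\le m<2n$.

For $t=1,\ldots,n$, the candidate predictors are
$$F_t(\theta)=\sum_{j,l=1}^n\theta_{jl}\phi_l(X_{t-j})+\delta_n\sum_{\nu\in V_n}\sum_{i=1}^{4n}N_{\nu i}\Phi_\nu(t)\chi_i(t). \tag{3.1}$$
Partition $\{1,\ldots,n\}^2$ into blocks $B$ by the dyadic rectangles $2^\alpha\le j<2^{\alpha+1}$, $2^\beta\le l<2^{\beta+1}$. The parameter $\theta$ consists of the $\theta_{jl}$, the integers $N_{\nu i}$, and a variance $\tau_B$ for each block. Under the prior $\Pi$, the blocks and the $N_{\nu i}$ are all independent, with the following laws.

- $n\tau_B$ is uniform on $\{2^k:|k|\le\lceil4\log_2n\rceil\}$. Given $\tau_B$, the $\theta_{jl}$ in $B$ are independent $N(0,\tau_B)$.
- $N_{\nu i}$ equals $0$ with probability $1-w_\nu$, and equals $k\ne0$ with probability $3w_\nu/(\pi^2k^2)$. Here $w_\nu=(24n)^{-1}\prod_{j:\nu_j>0}(2n\nu_j^2)^{-1}$.

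Since $\{1+\pi^2/(12n)\}^n<3$, we have
$$\sum_{\nu,i}w_\nu\le\tfrac12,\qquad \log(1/w_\nu)\le C\kappa(\nu)\log n. \tag{3.2}$$
In particular, (3.1) is almost surely a finite sum.

Let $\bar F_t$ be $F_t$ clipped to $[-1,1]$. Starting from $\Pi_1=\Pi$, define
$$\tilde Y_t=\int\bar F_t\,d\Pi_t,\quad d_t=\bar F_t-\tilde Y_t,\quad z_t=\frac{2(Y_t-\tilde Y_t)d_t-d_t^2/2}{25},\quad d\Pi_{t+1}\propto e^{z_t-z_t^2/2}\,d\Pi_t. \tag{3.3}$$
Thus $\tilde Y_t$ is a fixed function of the $n+t-1\le T$ observations preceding time $t$. Apply this function to the $n+t-1$ observations preceding time $0$, and let $\hat Y^*$ be the average of the results over $t=1,\ldots,n$.

To describe the lags beyond $n$, write each $\nu\notin V_n$ as $(\nu',j,\nu'')$. Here $\nu'\in V_n$ is its restriction to the first $n$ lags, $j$ is the first lag beyond $n$ with $\nu_j>0$, and $\nu''=(\nu_j,\nu_{j+1},\ldots)$. For an array of coefficients $\mathbf c=(c_\nu)$, put
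$$\Gamma_n(\mathbf c)=\sqrt n\sum_{\nu',\nu''}\kappa(\nu')\sum_{k\ge1}\Big(\sum_{j=kn+1}^{(k+1)n}c_{(\nu',j,\nu'')}^2\Big)^{1/2}. \tag{3.4}$$
By the Cauchy–Schwarz inequality, $\sum_{\nu\notin V_n}|c_\nu|\le\Gamma_n(\mathbf c)$.

**THEOREM 3.1.** *Suppose that A1 holds and $G(X_{t-1},X_{t-2},\ldots)=\sum_\nu c_\nu\Phi_\nu(t)$. For $\nu\in V_n$ write $c_\nu=b_\nu+e_\nu$, where $b$ is carried by the indices of the terms $\phi_l(X_{t-j})$, $1\le j,l\le n$. Let $|b_B|$ be the Euclidean norm of $b$ on the block $B$. If $\sum_{\nu\in V_n}(|b_\nu|+|e_\nu|)+\Gamma_n(\mathbf c)\le n$, then, with an absolute constant $C$,*
$$\mathcal E(\hat Y^*,G)\le C\Big\{\frac1n\sum_B|B|\log\Big(1+\frac{\sqrt n\,|b_B|}{\sqrt{|B|}}\Big)+\delta_n^2\sum_{\nu\in V_n}\kappa(\nu)\min\Big(1,\frac{|e_\nu|}{\delta_n}\Big)+\delta_n\Gamma_n(\mathbf c)+\frac{\log^3n}n\Big\}. \tag{3.5}$$

**Remark 3.1.** The essential feature of (3.5) is the factor $\delta_n$ in front of $\Gamma_n(\mathbf c)$. The proof uses only $|\phi_l|\le1$, so it applies to any bounded dictionary and to covariates in any measurable space. We make no claim that $\hat Y^*$ can be computed efficiently.

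## 4. AVERAGING A COUNTABLE NUMBER OF CONDITIONAL EXPECTATIONS

Let $g_j(x)=\mathbb E(Y_t\mid X_{t-j}=x)$. The predictor of Li, Lu and Linton (2012) estimates a finite sum $\sum_j w_jg_j(X_{-j})$. We can compete with the infinite sum, formed with the true regression functions and the best admissible weights.

**PROPOSITION 4.1.** *Suppose that A1 and A2 hold, $\sum_jL_j<\infty$, and $T$ is large.*

*(a) For all weights with $|w_j|\,\|g_j\|_s\le L_j$,*
$$\mathbb E(Y_0-\hat Y^*)^2\le\mathbb E\Big\{Y_0-\sum_{j=1}^\infty w_jg_j(X_{-j})\Big\}^2+C\,r_T(T/5).$$

*(b) If $\mathbb E(Y_0\mid\mathcal F_{-1})=G(X_{-1},X_{-2},\ldots)$ with $G\in\mathcal A$, then*
$$\mathbb E\{\hat Y^*-\mathbb E(Y_0\mid\mathcal F_{-1})\}^2\le C\,r_T(T/5).$$
*If instead $G\in\mathcal N_\lambda$ and the conditions of Theorem 2.2 hold, this error is at most $C(\log T/T)^{1-p/2}$.*

*(c) Let $L_j=j^{-\gamma}$ with $\gamma>1$. The first rate in (b) is minimax, even among autoregressions that are NED on an i.i.d. sequence with $\mathbb E|X_t-X_t^{(m)}|^2\le Cm^{1-\gamma}$. Here $X_t^{(m)}$ is a function of the last $m$ innovations.*

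**Remark 4.1.** Part (b) gives polynomial rates, over these classes, for the problem of Linton and Sancetta (2009). Part (c) shows that assuming NED at the stated rate would not improve the additive rates. These statements concern the forecast at the realized past. They do not assert uniform convergence of estimates of the individual $g_j$.

## REFERENCES

Aggarwal, V. (2026) Sharp minimax regret for infinite-memory logistic prediction. arXiv:2608.26515.

Alquier, P. & O. Wintenberger (2012) Model selection for weakly dependent time series forecasting. *Bernoulli* 18, 883–913.

Audibert, J.-Y. (2009) Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37, 1591–1646.

Baraud, Y., F. Comte, & G. Viennet (2001) Adaptive estimation in autoregression or β-mixing regression via model selection. *Annals of Statistics* 29, 839–875.

Catoni, O. (2004) *Statistical Learning Theory and Stochastic Optimization*. Springer.

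Chen, J., D. Li, O. Linton, & Z. Lu (2018) Semiparametric ultra-high dimensional model averaging of nonlinear dynamic time series. *Journal of the American Statistical Association* 113, 919–932.

Gerchinovitz, S. (2013) Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research* 14, 729–769.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldenshluger, A. & A. Zeevi (2001) Nonasymptotic bounds for autoregressive time series modeling. *Annals of Statistics* 29, 417–444.

Han, Y., S. Jana, & Y. Wu (2023) Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory* 69, 3920–3959.

Han, Y., T. Jiang, & Y. Wu (2024) Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *Conference on Learning Theory*.

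Harchaoui, Z., A. Juditsky, A. Nemirovski, & D. Ostrovsky (2015) Adaptive recovery of signals by convex optimization. *Conference on Learning Theory*.

Hong, S.Y. & O. Linton (2020) Nonparametric estimation of infinite order regression and its application to the risk-return tradeoff. *Journal of Econometrics* 219, 389–424.

Kakade, S.M. & A.Y. Ng (2004) Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* 17.

Kuo, F.Y., C. Schwab, & I.H. Sloan (2012) Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. *SIAM Journal on Numerical Analysis* 50, 3351–3374.

Li, D., O. Linton, & Z. Lu (2015) A flexible semiparametric forecasting model for time series. *Journal of Econometrics* 187, 345–357.

Li, D., Z. Lu, & O. Linton (2012) Local linear fitting under near epoch dependence: Uniform consistency with convergence rates. *Econometric Theory* 28, 935–958.

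Linton, O. & A. Sancetta (2009) Consistent estimation of a general nonparametric regression function in time series. *Journal of Econometrics* 152, 70–78.

Okumoto, S. & T. Suzuki (2022) Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *International Conference on Learning Representations*.

Rigollet, P. & A. Tsybakov (2011) Exponential screening and optimal rates of sparse estimation. *Annals of Statistics* 39, 731–771.

Sloan, I.H. & H. Woźniakowski (1998) When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *Journal of Complexity* 14, 1–33.

Stone, C.J. (1985) Additive regression and other nonparametric models. *Annals of Statistics* 13, 689–705.

Wang, L. & L. Yang (2007) Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Annals of Statistics* 35, 2474–2503.

Yuan, M. & D.-X. Zhou (2016) Minimax optimal rates of estimation in high dimensional additive models. *Annals of Statistics* 44, 2564–2593.

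## APPENDIX A: Auxiliary Lemmas

The first two lemmas serve the upper bounds and the last two the lower bounds. We write $\mathrm{KL}$ for Kullback–Leibler divergence. In Lemma A.1 the measure $\rho$ may depend on the unobserved past.

**LEMMA A.1.** *Suppose that A1 holds. For every $\mathcal F_0$-measurable random probability measure $\rho$ on the parameter space,*
$$\sum_{t=1}^n\mathbb E(Y_t-\tilde Y_t)^2\le\sum_{t=1}^n\mathbb E\int(Y_t-F_t)^2d\rho+25\,\mathbb E\,\mathrm{KL}(\rho,\Pi).$$

**Proof.** Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Since $\mathbb E_t(Y_t-\tilde Y_t)^2\le4$ and $|d_t|\le2$, Minkowski's inequality gives
$$\mathbb E_tz_t^2\le d_t^2(4+1)^2/25^2=d_t^2/25. \tag{A.1}$$

For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. For $z\ge0$ this follows from $\log(1+z)\ge z-z^2/2$, and for $z<0$ from $e^z\le1+z+z^2/2$. Let $W_t=\int e^{z_t-z_t^2/2}d\Pi_t$. As $\int d_t\,d\Pi_t=0$, (A.1) yields
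$$\mathbb E_tW_t\le1+\int(-d_t^2/50+d_t^2/50)\,d\Pi_t=1.$$
Hence $\mathbb E\log\prod_tW_t\le0$.

Also $\prod_tW_t=\int\exp\{\sum_t(z_t-z_t^2/2)\}\,d\Pi$. The variational formula for $\mathrm{KL}$ therefore gives
$$\int\sum_t(z_t-z_t^2/2)\,d\rho\le\mathrm{KL}(\rho,\Pi)+\log\prod_tW_t. \tag{A.2}$$
By (A.1) again,
$$25\,\mathbb E_t(z_t-z_t^2/2)\ge\mathbb E_t\{2(Y_t-\tilde Y_t)d_t-d_t^2\}=\mathbb E_t\{(Y_t-\tilde Y_t)^2-(Y_t-\bar F_t)^2\}.$$
Finally, $|\mathbb E_tY_t|\le1$ implies $\mathbb E_t(Y_t-\bar F_t)^2\le\mathbb E_t(Y_t-F_t)^2$. Take expectations in (A.2), using that $\rho$ is $\mathcal F_{t-1}$-measurable for each $t\ge1$. ■

**LEMMA A.2.** *Let $k\ge1$, let $|\xi_r|\le1$, and let $c_j$, $kn<j\le(k+1)n$, be real numbers. There are real $a_1,\ldots,a_{4n}$, depending only on the $c_j$ and on $(\xi_r)_{r<0}$, such that*
$$\sum_jc_j\xi_{t-j}=\sum_ia_i\chi_i(t)\quad(1\le t\le n),\qquad\sum_i|a_i|\le2\sqrt n\Big(\sum_jc_j^2\Big)^{1/2}.$$

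**Proof.** The indices $t-j$ range over $2n-1$ consecutive negative integers. Append a zero to these values of $\xi$ and extend them with period $2n$. On that range, $\xi_r=\sum_{m=0}^{2n-1}\hat\xi_me^{\mathrm i\pi mr/n}$ with $\sum_m|\hat\xi_m|^2\le1$.

Put $\hat c_m=\sum_jc_je^{-\mathrm i\pi mj/n}$, so that $\sum_m|\hat c_m|^2=2n\sum_jc_j^2$. Then
$$\sum_jc_j\xi_{t-j}=\sum_m\hat c_m\hat\xi_me^{\mathrm i\pi mt/n},\qquad\sum_m|\hat c_m\hat\xi_m|\le\Big(2n\sum_jc_j^2\Big)^{1/2}.$$
Taking real parts costs at most a further factor $\sqrt2$. ■

For the lower bounds we store a design in the absolute value of the series. Let $A=\{A_t\}$ be stationary with values in $[1/2,1]$. Let $v_t\in\mathbb R^D$ be a fixed function of $(A_{t-1},A_{t-2},\ldots)$ with $\ell_1$ norm at most $1/4$. For $\theta\in[-1,1]^D$, and given $A$, let $\sigma_t$ be independent signs with means $\theta^\top v_t/A_t$. Set
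$$Y_t=X_t=\sigma_tA_t. \tag{A.3}$$
This process satisfies A1, with $|X_t|=A_t$ and $\mathbb E(Y_t\mid\mathcal F_{t-1})=\theta^\top v_t$. The excess risk of $\hat Y$ over this conditional mean is $\mathbb E_\theta(\hat Y-\theta^\top v_0)^2$. The next lemma is a form of the van Trees inequality (Gill and Levit, 1995).

**LEMMA A.3.** *In model (A.3), every forecast satisfies*
$$\sup_\theta\mathbb E_\theta(\hat Y-\theta^\top v_0)^2\ge\frac{(\mathbb E|v_0|^2)^2}{\pi^2\,\mathbb E|v_0|^2+6\sum_{t=-T}^{-1}\mathbb E(v_0^\top v_t)^2}.$$

**Proof.** We may assume $|\hat Y|\le1$. Give $\theta$ the density $\prod_i\cos^2(\pi\theta_i/2)$. It vanishes on the boundary and has Fisher information $\pi^2I$. Given $A$, the information in $\sigma_t$ is $v_tv_t^\top/\{A_t^2-(\theta^\top v_t)^2\}\le6v_tv_t^\top$.

Let $\ell$ be the gradient in $\theta$ of the joint log density of $(\theta,\sigma_{-T},\ldots,\sigma_{-1})$ given $A$. Integration by parts and additivity of information give
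$$\mathbb E\{(\hat Y-\theta^\top v_0)v_0^\top\ell\mid A\}=|v_0|^2,\qquad\mathbb E\{(v_0^\top\ell)^2\mid A\}\le\pi^2|v_0|^2+6\sum_t(v_0^\top v_t)^2.$$
Average over $A$ and apply the Cauchy–Schwarz inequality. ■

Fix a smooth even function $h$ with $h(x)=4|x|-3$ for $1/2\le|x|\le1$.

**LEMMA A.4.** *Suppose that A2 holds and $\sum L_j<\infty$. Let $|X_t|\in[1/2,1]$ have period $D$. If $|a_r|\le\Lambda(r-1)/(D\|h\|_s)$ for $1\le r\le D$, then $\sum_{r=1}^Da_rh(X_{t-r})=G(X_{t-1},X_{t-2},\ldots)$ for some $G\in\mathcal A$.*

**Proof.** By monotonicity, $H_r=\sum_{k\ge0}L_{r+kD}\ge\Lambda(r-1)/D$. For $j\equiv r\pmod D$ take $f_j=a_rL_jh/H_r$, or $f_j=0$ if $H_r=0$. ■

## APPENDIX B: Proofs of the Theorems

We begin with Theorem 3.1 and deduce the upper bounds of Section 2 from it. The lower bounds follow.

**Proof of Theorem 3.1.** Write $G_t=G(X_{t-1},X_{t-2},\ldots)$. For $\nu=(\nu',j,\nu'')$ we have $\Phi_\nu(t)=\Phi_{\nu'}(t)\xi_{t-j}$. Here $\xi_r$ is a product of basis functions of $X_r,X_{r-1},\ldots$ determined by $\nu''$ alone, and $|\xi_r|\le1$.

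Apply Lemma A.2 to each $(\nu',\nu'',k)$ and sum. For $1\le t\le n$ this gives
$$G_t=\sum_{j,l\le n}b_{jl}\phi_l(X_{t-j})+\sum_{\nu\in V_n}\sum_ia_{\nu i}\Phi_\nu(t)\chi_i(t),$$
where the $a_{\nu i}$ are $\mathcal F_0$-measurable and
$$\sum_{\nu,i}\kappa(\nu)\,|a_{\nu i}-e_\nu1\{i=1\}|\le2\Gamma_n(\mathbf c).$$
Thus $|a_{\nu i}|\le2n$. Moreover, $p_{\nu i}=\min(1,|a_{\nu i}|/\delta_n)$ satisfies
$$\sum_{\nu,i}\kappa(\nu)p_{\nu i}\le\sum_{\nu\in V_n}\kappa(\nu)\min(1,|e_\nu|/\delta_n)+2\Gamma_n(\mathbf c)/\delta_n. \tag{B.1}$$

We shall choose an $\mathcal F_0$-measurable product measure $\rho$ under which $F_t$ has mean $G_t$. Convexity and stationarity give $\mathbb E(Y_0-\hat Y^*)^2\le n^{-1}\sum_t\mathbb E(Y_t-\tilde Y_t)^2$. Lemma A.1 then yields
$$\mathcal E(\hat Y^*,G)\le\frac1n\,\mathbb E\Big\{25\,\mathrm{KL}(\rho,\Pi)+\sum_{t=1}^n\mathrm{Var}_\rho F_t\Big\}. \tag{B.2}$$

*The integers.* Let $N_{\nu i}$ be the unbiased random rounding of $a_{\nu i}/\delta_n$ to an adjacent integer. It is nonzero with probability $p_{\nu i}$, has variance at most $p_{\nu i}$, and is at most $3n^{3/2}$ in absolute value. Its divergence from the prior is at most its cross entropy, which by (3.2) is at most $2w_\nu+Cp_{\nu i}\kappa(\nu)\log n$. Since $n\delta_n^2=\log n$, the integers contribute at most
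$$C+C\log n\sum_{\nu,i}\kappa(\nu)p_{\nu i} \tag{B.3}$$
to the braces in (B.2).

*The blocks.* For a block $B$ put $x=\sqrt n|b_B|/\sqrt{|B|}\le n^{3/2}$. Fix $y=n\tau_B$ at the smallest grid point with $y\ge x+x^2$. Then $y\le2(x+x^2)+n^{-4}$. Let the $\theta_{jl}$ in $B$ be independent $N(b_{jl},\tau_B/(1+y))$.

Fixing $\tau_B$ adds at most $C\log n$ to the divergence. The Gaussian divergence is at most $\frac12|B|\{\log(1+y)+x^2/y\}$. The variance, summed over $t$, is at most $|B|y/(1+y)\le|B|\log(1+y)$. Now
$$x^2/y\le x/(1+x)\le\log(1+x),\qquad \log(1+y)\le C\log(1+x)+n^{-4}.$$
There are $O(\log^2n)$ blocks, so together they contribute at most
$$C\sum_B|B|\log\big(1+\sqrt n|b_B|/\sqrt{|B|}\big)+C\log^3n. \tag{B.4}$$
Combining (B.1)–(B.4) proves (3.5). ■

**Proof of the upper bound in Theorem 2.1(b).** Expand $f_j=\sum_lc_{jl}\phi_l$ with $\sum_ll^{2s}c_{jl}^2\le L_j^2$. For $j\le n$, assign the terms with $l\le n$ to $b$ and the others to $e$. We bound the first three terms of (3.5).

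The block with indices $(\alpha,\beta)$ has $|B|\le2^{\alpha+\beta}$ and $|b_B|^2\le2^\alpha L_{2^\alpha}^22^{-2\beta s}$. The function $d\mapsto d\log(1+a/\sqrt d)$ is increasing. With $z=\sqrt nL_{2^\alpha}$, the blocks with a given $\alpha$ therefore contribute at most
$$\frac{2^\alpha}n\sum_{\beta\ge0}2^\beta\log\big(1+z2^{-\beta(s+1/2)}\big)\le C\,\frac{2^\alpha\psi(z)}n .$$
The inequality follows by splitting the sum at $2^\beta=z^q$ and using $s>1/2$. By monotonicity of $L_j$, the sum over $\alpha$ is at most $Cn^{-1}\sum_j\psi(\sqrt nL_j)$.

By the Cauchy–Schwarz inequality, the second term is at most
$$\delta_n\sum_{j\le n}\sum_{l>n}(2+\log l)|c_{jl}|\le C\delta_nn^{1/2-s}\log n=o(n^{-2s/(2s+1)}).$$
This term and $n^{-1}\log^3n$ are dominated by $T^{-1}\psi(\sqrt TL_1)$.

For the third term, the Cauchy–Schwarz inequality in $l$ gives $\Gamma_n(\mathbf c)\le Cn\sum_{k\ge1}L_{kn+1}$. By monotonicity,
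$$n\sum_{k\ge1}L_{kn+1}\le nL_{n+1}+\Lambda(n)\le2\Lambda(n/2)\le2\Lambda(T/5). \tag{B.5}$$
Finally, $\sum_{j,l}|c_{jl}|\le C\sum_jL_j$, so the hypothesis of Theorem 3.1 holds for large $T$. ■

**Proof of Theorem 2.2.** Put $B_u=(|u|!)^\lambda\prod_{j\in u}L_j$ and $B_\emptyset=1$. For every $K>0$, the condition $\lambda p<1$ gives
$$\sum_uK^{|u|}B_u^p\le\sum_{m\ge0}(m!)^{\lambda p-1}\Big(K\sum_jL_j^p\Big)^m<\infty. \tag{B.6}$$
As $p\le1$, it follows that $\sum_uK^{|u|}B_u<\infty$ for every $K$.

Expand each $f_u$ as in (2.1), and take $b=0$. Since $p>q$, we have $2sp/(2-p)>1$. Hölder's inequality then gives
$$\sum_{\nu:\,\mathrm{supp}\,\nu=u}\kappa(\nu)|c_\nu|^p\le\|f_u\|_s^p\Big[\sum_{l\ge1}\{(2+\log l)l^{-sp}\}^{2/(2-p)}\Big]^{|u|(1-p/2)}\le C^{|u|}B_u^p.$$
Hence $\sum_\nu\kappa(\nu)|c_\nu|^p\le C$, and so $\sum_\nu|c_\nu|\le C$. Because $\min(1,x)\le x^p$, the second term of (3.5) is at most $C\delta_n^{2-p}$.

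To bound $\Gamma_n(\mathbf c)$, fix $k$ and the supports of $\nu'$ and $\nu''$. Let $u_j$ be the support of $(\nu',j,\nu'')$, and put $u=u_{kn+1}$. Monotonicity gives $B_{u_j}\le B_u$ for $j>kn$. By the Cauchy–Schwarz inequality over the nonzero entries of $(\nu',\nu'')$, these indices contribute to (3.4) at most
$$\sqrt n\,C^{|u|}\Big(\sum_{j=kn+1}^{(k+1)n}\|f_{u_j}\|_s^2\Big)^{1/2}\le nC^{|u|}B_u.$$
The set $v=u\setminus\{kn+1\}$ determines the two supports, and $B_u\le2^{\lambda|v|}L_{kn+1}B_v$. Summing over $v$ and $k$, and using (B.5) and (B.6), we obtain $\Gamma_n(\mathbf c)\le C\Lambda(n/2)$.

Monotonicity and $p$-summability imply $L_m\le Cm^{-1/p}$, so
$$\Lambda(m)\le L_m^{1-p}\sum_jL_j^p\le Cm^{-(1-p)/p}. \tag{B.7}$$
Thus $\delta_n\Gamma_n(\mathbf c)\le C\delta_n^{2-p}$, which proves (2.5). For (2.6), let $p$ decrease to $\max(q,1/\gamma)$. The matching lower bound follows from $\mathcal A\subset\mathcal N_\lambda$ and Step 1 below. ■

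**Proof of the lower bound in Theorem 2.1(b).** For large $T$ let $J=\max\{j:\sqrt TL_j\ge1\}$. Then
$$r_T(6T)=\frac1T\sum_{j\le J}(\sqrt TL_j)^q+\frac{\Lambda(J)}{\sqrt T}+\Big(\frac{\log T}T\Big)^{1/2}\Lambda(6T). \tag{B.8}$$
We show that each of the three terms is $O(R_T(\mathcal A))$.

*Step 1: an independent design.* Let $A_t$ be i.i.d. uniform on $[1/2,1]$. Fix a nonzero smooth function $\eta$, supported in $(0,1)$, with $|\eta|\le1$ and $\int\eta=0$. For $j\le J$ put
$$K_j=\lfloor(\sqrt TL_j)^q\rfloor,\qquad a_j=c_0(K_j/T)^{1/2},\qquad\eta_{jk}(x)=\eta\big(K_j(2|x|-1)-k+1\big),\quad1\le k\le K_j.$$
In (A.3) take $v_t=(a_j\eta_{jk}(A_{t-j}))_{j,k}$. The conditional mean has components $f_j=a_j\sum_k\theta_{jk}\eta_{jk}$.

Each $f_j$ has integral zero and extends by zero to a smooth function of period 4. Its $m$th derivative has $L_2$ norm at most $C_ma_jK_j^m$. Interpolating between $m=0$ and $m=\lceil s\rceil$ gives $\|f_j\|_s\le Ca_jK_j^s\le Cc_0L_j$. The $\ell_1$ norm of $v_t$ is at most $\sum_ja_j\le c_0\sum_jL_j$. For small $c_0$, the model is therefore well defined and its conditional mean belongs to $\mathcal A$.

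We have $\mathbb E|v_0|^2=\sum_ja_j^2\int\eta^2$. For $t<0$,
$$v_0^\top v_t=\sum_ja_j^2\sum_k\eta_{jk}(A_{-j})\eta_{jk}(A_{t-j}).$$
The terms with indices $j<j'$ are orthogonal, because $A_{-j}$ occurs only once in their product. The $j$th term vanishes unless $A_{-j}$ and $A_{t-j}$ fall in the same one of $K_j$ equal cells. Hence
$$\sum_{t=-T}^{-1}\mathbb E(v_0^\top v_t)^2\le T\sum_ja_j^4/K_j=c_0^2\sum_ja_j^2.$$
Lemma A.3 gives $R_T(\mathcal A)\ge cT^{-1}\sum_{j\le J}K_j$, which controls the first term of (B.8). In particular,
$$R_T(\mathcal A)\ge cT^{-2s/(2s+1)}. \tag{B.9}$$

*Step 2: a periodic design.* Let $D\ge0$ be the largest integer with $D\le\sqrt T\Lambda(D)$. Since $\sqrt TL_j<1$ for $j>J$,
$$\sqrt T\Lambda(J)\le D+1+\sqrt T\Lambda(D+1)\le2(D+1).$$
In view of (B.9), it suffices to show that $R_T(\mathcal A)\ge cD/T$ when $D\ge1$.

Let $\xi_1,\ldots,\xi_D$ be independent fair signs, extended with period $D$. Take $A_t=(3+\xi_t)/4$ and $v_t=c_0T^{-1/2}(\xi_{t-1},\ldots,\xi_{t-D})$. We have $h(X_t)=\xi_t$ and $T^{-1/2}\le\Lambda(D)/D$. For small $c_0$, the $\ell_1$ norm of $v_t$ is at most $1/4$, and Lemma A.4 places the conditional mean in $\mathcal A$.

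Here $|v_0|^2=c_0^2D/T$. The second moment of $\sum_{r=1}^D\xi_{-r}\xi_{t-r}$ is $D^2$ if $D$ divides $t$. Otherwise it is at most $2D$, since each unordered pair of distinct residues occurs at most twice. So $\sum_{t=-T}^{-1}\mathbb E(v_0^\top v_t)^2\le3c_0^4D/T$, and Lemma A.3 gives the claim.

*Step 3: hidden frequencies.* Put $\epsilon=\Lambda(6T)$ and $k=\lfloor\epsilon(T/\log T)^{1/2}\rfloor$. If $k=0$, the last term of (B.8) is at most $T^{-1}\log T$, and (B.9) covers it.

Otherwise let $M$ be the power of two with $Q=(2k+1)M\in[T,2T)$, and put $a=(\log M/Q)^{1/2}$. For large $T$ we have $k\le\sqrt T\le M\le T$, and
$$ak\le\epsilon\le1,\qquad a^2k\ge c\,\epsilon(\log T/T)^{1/2}. \tag{B.10}$$

For $i=1,\ldots,k$, draw independently $m_i$ uniform on $\{0,\ldots,M-1\}$ and $\alpha_i,\beta_i$ uniform on $[0,2\pi)$. Put $\omega_i=2\pi(i/Q+m_i/M)$, so that $Q\omega_i\in2\pi\mathbb Z$. For $z\in\mathbb R^k$ let $S(z)=k^{-1/2}\sum_i\cos z_i$. Define two sequences of period $4Q$ by
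$$\xi_r=1\{r<-Q\}\sin S(r\omega+\alpha),\qquad\mu_r=1\{r\ge0\}\,a\sum_i\cos(r\omega_i+\alpha_i+\beta_i),\qquad-3Q\le r<Q.$$

Let $U$ be uniform on $\{-3Q,\ldots,Q-1\}$. Given $U$, let $\sigma_t$ be independent signs with means $\mu_{t+U}$, and set $Y_t=X_t=\sigma_t(3+\xi_{t+U})/4$. For each value of $(\omega,\alpha,\beta)$ this process satisfies A1.

Let $c_1=\min\{1/80,1/(4\|h\|_s)\}$ and
$$Z=\frac{c_1ak}Q\sum_{j=2Q}^{3Q-1}\sin S(j\omega+\beta)\,\xi_{U-j}.$$
By (B.10), $3Q<6T$ and Lemma A.4 with $D=4Q$, the variable $Z$ is the prediction of $Y_0$ by a member of $\mathcal A$. From now on, expectations also average over $(\omega,\alpha,\beta)$. We show that $Z$ gains an amount of order $a^2k$ over the forecast zero, and that no forecast does.

*The correlation of $Z$ with $Y_0$.* Suppose $U=r\ge0$, so that $-3Q<r-j<-Q$. For fixed $j$, the vectors $z=(r-j)\omega+\alpha$ and $z'=j\omega+\beta$ are independent and uniform modulo $2\pi$. Moreover $\mu_r=a\sum_i\cos(z_i+z_i')$. By symmetry $\mathbb E\{\sin z_i\sin S(z)\}=0$, and hence
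$$\mathbb E\{\mu_r\sin S(z)\sin S(z')\}=ak\,[\mathbb E\{\cos z_1\sin S(z)\}]^2=a\,[\mathbb E(S\sin S)]^2.$$
Now $\mathbb E(S\sin S)\ge\mathbb ES^2-\mathbb ES^4/6\ge1/2-1/8=3/8$. The mean of $Y_0$, given $U$ and the parameters, is $3\mu_U/4$. Since $\mathsf P(U\ge0)=1/4$,
$$2\,\mathbb E(Y_0Z)\ge\tfrac{27}{512}c_1a^2k\ge c_1a^2k/20. \tag{B.11}$$

*The second moment of $Z$.* Let $\Xi(y)=\mathbb E\{\sin S(z)\sin S(z+y)\}$ with $z$ uniform. Given $\omega$, the phases $\alpha$ and $\beta$ are independent. Therefore
$$\mathbb EZ^2\le\Big(\frac{c_1ak}Q\Big)^2\sum_{j,j'}\mathbb E\,\Xi\big((j-j')\omega\big)^2.$$
The product formula for sines gives
$$\Xi(y)=\frac12\Big\{\prod_ig_-(y_i)-\prod_ig_+(y_i)\Big\},\qquad g_\pm(x)=\mathbb E\cos\frac{\cos z_1\pm\cos(z_1+x)}{\sqrt k}\in[1-1/k,\,1].$$
So changing one coordinate of $y$ changes $\Xi(y)$ by at most $1/k$.

Suppose that $M$ does not divide $j-j'$. The coordinates of $(j-j')\omega$ are independent. Because $M$ is a power of two, the law of each is invariant, modulo $2\pi$, under adding $\pi$. Adding $\pi$ to all coordinates reverses the sign of $\Xi$. Thus $\Xi((j-j')\omega)$ has mean zero, and the Efron–Stein inequality bounds its variance by $1/k$.

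The remaining pairs $(j,j')$ form a fraction $1/M\le1/k$ of all pairs, and $|\Xi|\le1$. Hence $\mathbb EZ^2\le2c_1^2a^2k$. Together with (B.11), this gives
$$\mathbb EY_0^2-\mathbb E(Y_0-Z)^2\ge c_1a^2k/40. \tag{B.12}$$

*The gain of a forecast.* Any forecast gains at most $\mathbb E[\{\mathbb E(Y_0\mid U,\text{sample})\}^2]$ over zero. This conditional mean vanishes when $U<0$. When $U=r\ge0$, the sample occupies positions in $[-Q,r)$, where $\xi$ vanishes. The signs at negative positions are pure noise.

Let $P$ be the law of the $Q$ signs at positions $0,\ldots,Q-1$, averaged over the parameters. Let $\hat\mu_r$ be the mean under $P$ of the $r$th sign given the earlier ones. The gain is then at most $(4Q)^{-1}\sum_{r=0}^{Q-1}\mathbb E\hat\mu_r^2$.

Let $P_0$ be the law of $Q$ fair signs, and let primes denote an independent copy of the parameters. Pinsker's inequality, the chain rule and the bound $\mathrm{KL}\le\log(1+\chi^2)$ give
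$$\sum_r\mathbb E\hat\mu_r^2\le2\,\mathrm{KL}(P,P_0)\le2\log\mathbb E\prod_r(1+\mu_r\mu_r')\le2\log\mathbb E\exp\Big(\sum_r\mu_r\mu_r'\Big).$$
The integer $Q\omega_i/(2\pi)=i+(2k+1)m_i$ is congruent to $i$ modulo $2k+1$. So $\omega_i+\omega'_{i'}$ is never a multiple of $2\pi$, and $\omega_i-\omega'_{i'}$ is one only if $i=i'$ and $m_i=m_i'$. By orthogonality,
$$\sum_{r=0}^{Q-1}\mu_r\mu_r'\le\frac{Qa^2}2\sum_i1\{m_i=m_i'\}=\frac{\log M}2\sum_i1\{m_i=m_i'\}.$$
It follows that $\sum_r\mathbb E\hat\mu_r^2\le2k\log(1+M^{-1/2})\le2kM^{-1/2}$.

Every forecast therefore gains at most $k/(2Q\sqrt M)=o(a^2k)$. With (B.10) and (B.12), we obtain $R_T(\mathcal A)\ge c\,\epsilon(\log T/T)^{1/2}$. This completes the proof of (2.4). The last assertion of (b) follows from $\psi(x)\le x$ and $\Lambda(m)\to0$. ■

**Proof of Theorem 2.1(a) and (c).** The forecast zero shows that $R_T\le1$ for every class. Suppose that $\sum L_j=\infty$, and let $N=T+1$. By monotonicity, $\sum_kL_{kN}=\infty$. Write $\iota(x)=x$, and choose $K$ and weights $0\le a_k\le L_{kN}/\|\iota\|_s$ with $a_1>0$ and $\sum_{k\le K}a_k=1$.

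Let $\{S_i\}$ be the stationary chain that copies $S_{i-k}$ with probability $(1-\delta)a_k$ and draws a fresh fair sign with probability $\delta$. Interleave $N$ independent copies of this chain to form $Y_t=X_t$. The resulting process is stationary. Its conditional mean, $(1-\delta)\sum_ka_kX_{t-kN}$, belongs to $\mathcal A$. Since $X_0$ is a fair sign independent of the sample, every forecast has risk at least one.

If $K$ consecutive steps all copy the preceding value, the last $K+1$ values agree. They continue to agree until a fresh sign is drawn. Hence, for every integer $R\ge1$,
$$\mathsf P(S_0=S_{-1}=\cdots=S_{-K})\ge1-RK\delta-(1-a_1^K)^R.$$
Letting $\delta\to0$ and then $R\to\infty$ shows that the risk of the conditional mean can be made arbitrarily small. This proves (a).

If $\sum L_j^q<\infty$, the first term of (2.3) is at most $T^{q/2-1}\sum L_j^q$, and $q/2-1=-2s/(2s+1)$. By the argument of (B.7) with $p=q$, the second term at $m=T/5$ is $O(T^{1/2-1/q}\sqrt{\log T})=O(T^{-s}\sqrt{\log T})$. This is of smaller order.

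If $\sum L_j^q=\infty$, then either (a) applies, or Step 1 gives $T^{1-q/2}R_T(\mathcal A)\ge c\sum_{j\le J}L_j^q\to\infty$. This proves (c). ■

**Proof of Proposition 4.1.** In (a), the predictor $\sum_jw_jg_j$ belongs to $\mathcal A$. In (b), $\mathcal E(\hat Y^*,G)$ equals the stated mean squared error. Both parts therefore follow from Theorems 2.1 and 2.2.

For (c), the first term of (B.8) has the order of $r_T(T/5)$ when $L_j=j^{-\gamma}$ and $\gamma>1$. It remains to check that the processes of Step 1 are NED at the stated rate. Let $V_t$ be i.i.d. uniform on $[-1,1]$ and independent of $A$. These processes can be written as
$$X_t=A_t\,\mathrm{sign}\Big\{A_t^{-1}\sum_jf_j(A_{t-j})-V_t\Big\},$$
with i.i.d. innovations $(A_t,V_t)$. Define $X_t^{(m)}$ by keeping only the lags $j<m$. Then $\mathsf P(X_t\ne X_t^{(m)})\le\sum_{j\ge m}\|f_j\|_\infty\le Cm^{1-\gamma}$, uniformly in $T$ and $\theta$. Since $|X_t-X_t^{(m)}|\le2$, the claim follows. ■
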